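# On the admissibility of the restricted maximum likelihood estimator of a normal mean under general loss

Claude

*Autonomous unpublished manuscript*

**Abstract:** Let $X\sim N_p(\mu,\Sigma)$, with $\Sigma$ known and $\mu$ restricted to a closed convex set $C\neq\mathbb R^p$ with nonempty interior. We determine when the restricted maximum likelihood estimator is admissible under loss $F(|d-\mu|)$, where $F$ is strictly increasing, absolutely continuous, and grows more slowly than every $e^{at^2}$. For $p\ge2$ it never is, and we construct improvements. If $C$ is also bounded, one estimator improves on it under all convex $F$ at once, while none does so under all $F$. For $p=1$ it is admissible exactly when $C$ carries a nonzero measure of constant potential for a kernel built from $F$. This holds for every concave $F$, on every interval and half-line. We also show, for $F$ of polynomial growth and any closed parameter space, that nonrandomized admissible estimators with finite risk are generalized Bayes. Under a further smoothness condition on $F$, it follows that the lasso is inadmissible for $p\ge2$.

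**MSC subject classifications:** Primary 62C15; secondary 62C07, 62F10, 62F30.

**Keywords and phrases:** Admissibility, concave loss, convex constraint, dominance, equilibrium measure, maximum likelihood, predictive density estimation.

## 1. Introduction

Suppose that $X\sim N_p(\mu,\Sigma)$ is observed, with $\Sigma$ known and positive definite. The mean lies in a closed convex set $C\ne\mathbb R^p$ with nonempty interior, such as an interval, a ball, an orthant or a cone of ordered means. With $|\cdot|$ the Euclidean norm, the loss is
$$L(\mu,d)=F(|d-\mu|),\qquad F\in\mathcal F. \tag{1.1}$$
The class $\mathcal F$ consists of the strictly increasing, locally absolutely continuous functions on $[0,\infty)$ with $F(0)=0$ and $F(t)=O(e^{at^2})$ for every $a>0$. We ask for which $C$ and $F$ the estimator
$$\delta_{\rm mle}(x)=\operatorname*{argmin}_{y\in C}\,(x-y)'\Sigma^{-1}(x-y) \tag{1.2}$$
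is admissible in terms of the risk $R(\mu,\delta)=\mathbb E_\mu F(|\delta(X)-\mu|)$.

**Remark 1.1.** *The class $\mathcal F$ contains the $L^s$ losses $F(t)=t^s$ for all $s>0$, the reflected normal losses $1-e^{-t^2/2\gamma}$, and losses with kinks. The growth condition is immaterial for bounded $C$.*

For squared error the answer is classical. Admissible estimators are generalized Bayes, hence analytic, and $\delta_{\rm mle}$ is not analytic (Sacks, 1963; Brown, 1971; Berger and Srinivasan, 1978). Improvements for particular sets $C$ were given by Moors (1985), Charras and van Eeden (1991), Shao and Strawderman (1996), and Marchand and Perron (2001). For $\Sigma=I$, no estimator improves uniformly by more than a universal factor (Chatterjee, 2014; Chen, Guntuboyina and Zhang, 2017).

For other losses, Bayes estimators need not be analytic and the answer can change. Under absolute error, $\delta_{\rm mle}$ is proper Bayes and admissible on a bounded interval (Iwasa and Moritani, 1997), and generalized Bayes on a half-line (Kucerovsky et al., 2009). Our starting point is Marchand, Perron and Yadegari (2017), who studied the losses (1.1) on $[-m,m]$. They obtained improvements for many $F$ with $F'(0)=0$. They also showed that their conditional risk method cannot succeed for concave $F$, leaving that case undecided, and they proposed the multivariate problem.

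We settle the admissibility question for all $C$ and $F$ as above.

- For $p\ge2$, $\delta_{\rm mle}$ is inadmissible for every $C$, $\Sigma$ and $F\in\mathcal F$ (Theorem 3.1).
- For $p=1$, admissibility is equivalent to the existence of a nonzero measure on $C$ with constant potential (Theorem 3.2). Such a measure exists for every concave $F$ (Corollary 3.1).
- For $p\ge2$ and bounded $C$, a single estimator dominates $\delta_{\rm mle}$ under all convex $F$, but none dominates it under all $F\in\mathcal F$ (Theorem 3.3).

The role of the dimension can be seen as follows. Move an estimate from the boundary of $C$ inwards by $\varepsilon$. For most $\mu$ this gains an amount of order $\varepsilon$. When $\mu$ is itself on the boundary, estimates within about $\varepsilon$ of $\mu$ get worse, at a cost of order $\varepsilon^{p-1}F(\varepsilon)$. This cost can compete with the gain only if $p=1$.

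A related obstruction applies to other estimators. For smooth losses of polynomial growth, consider an admissible estimator that has finite risk and is not confined to a hyperplane. It can reach the boundary, or send different observations to the same estimate, essentially only on a set of estimates of zero length (Theorem 3.5).

Section 2 analyses two modifications of $\delta_{\rm mle}$. Section 3 contains the main results and Section 4 gives examples. Consequences for predictive densities appear in the Appendix.

## 2. Notations, definitions, and preliminary results

Estimators are nonrandomized unless stated otherwise, but admissibility is always relative to all randomized competitors. Estimates may lie anywhere in $\mathbb R^p$. Euclidean projection onto $C$ never increases the loss, so every improvement can be made $C$-valued.

We write $\phi$ for the $N_p(0,\Sigma)$ density, $f=F'$, $W(z)=F(|z|)$, and $B(z,t)$ for a closed ball. Integration by parts gives
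$$\int_0^\infty t^kf(t)e^{-at^2}dt<\infty\qquad(k\ge0,\ a>0). \tag{2.1}$$
After a translation, $B(0,r_0)\subset C$ for some $r_0>0$. The letters $c$ and $M$ denote positive constants that may change from line to line and do not depend on $\varepsilon$ or $\mu$. Fix $b>0$ so small that
$$\sup_{|w|\le1}(\phi+|\nabla\phi|)(z+w)\le Me^{-4b|z|^2}. \tag{2.2}$$
Statements about $|\mu|\to\infty$ are void when $C$ is bounded.

The first modification concerns observations in $C$. Let $v_0(x)=xe^{-b|x|^2}$, and let $\mathcal V$ be the space of smooth vector fields with compact support in the interior of $C$. For $v\in v_0+\mathcal V$ and $x\in C$, put
$$\tau(x)=\sup\{s\ge0:x+sv(x)\in C\},\qquad \delta_{v,\varepsilon}(x)=x+\min\{\varepsilon,\tau(x)\}\,v(x).$$
Replacing $x$ by $\delta_{v,\varepsilon}(x)$ on $C$ lowers the risk by
$$I_\varepsilon(\mu)=\int_C\{W(x-\mu)-W(\delta_{v,\varepsilon}(x)-\mu)\}\phi(x-\mu)\,dx.$$
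For any bounded vector field $v$, define
$$g_v(\mu)=e^{b|\mu|^2}\int_C v(z)\cdot\frac{\mu-z}{|\mu-z|}\,f(|z-\mu|)\phi(z-\mu)\,dz,\qquad\mu\in C. \tag{2.3}$$

**Lemma 2.1.** *Let $p\ge1$.*

**(a)** *Each $g_v$ is continuous. As $|\mu|\to\infty$ in $C$, we have $g_{v_0}(\mu)\to\infty$, and $g_{v_1}(\mu)\to0$ for $v_1\in\mathcal V$.*

**(b)** *For fixed $v\in v_0+\mathcal V$, all small $\varepsilon$ and all $\mu\in C$,*
$$\big|e^{b|\mu|^2}I_\varepsilon(\mu)-\varepsilon g_v(\mu)\big|\le M\varepsilon^2.$$

*Proof.* **(a)** The integral in (2.3) is the convolution of a bounded function with an integrable one, so it is continuous. On the support of $v_1$ we have $e^{b|\mu|^2}\le Me^{2b|z-\mu|^2}$. Hence $g_{v_1}\to0$ by (2.1) and (2.2).

For $v_0$, the integrand is negative only where $z\cdot(\mu-z)<0$, that is, where $|\mu|^2<|z|^2+|z-\mu|^2$. This region contributes to $g_{v_0}$ at least
$$-\int(|\mu|+|u|)e^{b|u|^2}f(|u|)\phi(u)\,du\ge-M(1+|\mu|).$$
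Now consider $z=\mu+tu$, where $1\le t\le2$ and $u$ is a unit vector whose ray from $\mu$ meets $B(0,r_0)$. For large $|\mu|$, these directions have spherical measure at least $c|\mu|^{1-p}$ and satisfy $-u\cdot\mu\ge|\mu|-r_0$. Thus $z\in C$, $-u\cdot z\ge1$ and $|z|^2\le|\mu|^2-|\mu|$. These points contribute at least
$$c|\mu|^{1-p}e^{b|\mu|}\{F(2)-F(1)\},$$
which proves that $g_{v_0}\to\infty$.

**(b)** For small $s\geq 0$, the map $T_s(x)=x+sv(x)$ is a diffeomorphism of $\mathbb R^p$ that moves points by at most 1. If $x\notin C$, then $T_sx$ is a multiple of $x$ by a factor at least 1, so $T_sx\notin C$. Therefore $\{x\in C:\tau(x)\ge s\}=T_s^{-1}(C)$.

The function $W$ is absolutely continuous on segments. Integrating along them and substituting $z=T_sx$ gives
$$I_\varepsilon(\mu)=-\int_0^\varepsilon\!\int_C\nabla W(z-\mu)\cdot\frac{v(x)\phi(x-\mu)}{\det DT_s(x)}\,dz\,ds,\qquad x=T_s^{-1}z.$$
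On $B(z,1)$ we have $|v|+|Dv|\le Me^{-3b|z|^2/4}$. Also $|x-z|=s|v(x)|$ and $|\det DT_s(x)-1|\le Ms|Dv(x)|$. By (2.2), the fraction differs from $v(z)\phi(z-\mu)$ by at most
$$Ms\,e^{-3b|z|^2/2-4b|z-\mu|^2}\le Ms\,e^{-b|\mu|^2-b|z-\mu|^2},$$
where we used $|\mu|^2\le\frac32|z|^2+3|z-\mu|^2$. The result follows from (2.1). □

The second modification concerns observations outside $C$, for $p\ge2$. Let $\sigma$ be surface measure on $\partial C$. A boundary point $y$ is *regular* if it has a unique outer unit normal $n(y)$. Almost every boundary point is regular, and $n$ is continuous on the set of regular points. We first select observations whose estimates are spread evenly over the boundary.

**Lemma 2.2.** *There is a Borel set $A\subset\mathbb R^p\setminus C$ on which $\delta_{\rm mle}(x)$ is regular and $|x-\delta_{\rm mle}(x)|$ is bounded, such that the image under $\delta_{\rm mle}$ of Lebesgue measure on $A$ lies between $c\sigma$ and $M\sigma$.*

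*Proof.* An invertible linear map preserves regular points and changes both measures by bounded factors, so we may take $\Sigma=I$. By the local Steiner formula (Schneider, 2014, Section 4.2), there are locally finite nonnegative measures $\sigma_j$ such that, for bounded Borel $\beta\subset\partial C$,
$${\rm vol}\{x:\delta_{\rm mle}(x)\in\beta,\ 0<|x-\delta_{\rm mle}(x)|\le t\}=t\sigma(\beta)+\sum_{j=2}^pt^j\sigma_j(\beta).$$
Take a Borel set $S_*$ of regular points, of full $\sigma$-measure, on which each $\sigma_j$ has a finite density $a_j$ with respect to $\sigma$. Let $t(y)\in(0,1]$ solve $t+\sum_jt^ja_j(y)=1$. Define $A$ by the conditions $y=\delta_{\rm mle}(x)\in S_*$ and $0<|x-y|\le t(y)$. Approximating $t(\cdot)$ from above by simple functions shows that the image measure is $\sigma$. □

On the event $\{X\in A\}$, the estimate $\delta_{\rm mle}(X)$ therefore has a density $w_\mu(y)$ with respect to $\sigma$. For $y$ in a bounded set,
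$$w_\mu(y)\le Me^{-3b|\mu|^2}\ \text{ for all }\mu,\qquad w_\mu(y)\ge c\ \text{ for }\mu\text{ in a bounded set}. \tag{2.4}$$
For regular $y$ and $\mu\in C$, write
$$r=|y-\mu|,\qquad h=(y-\mu)\cdot n(y)\in[0,r],\qquad r_\varepsilon=|y-\varepsilon n(y)-\mu|.$$
Then
$$r_\varepsilon^2=r^2-2\varepsilon h+\varepsilon^2,\qquad r_\varepsilon\le r-\frac{\varepsilon h}r+\frac{\varepsilon^2}{2r}\quad(r>0). \tag{2.5}$$
Given $S\subset\partial C$, replace $y=\delta_{\rm mle}(x)$ by $y-\varepsilon n(y)$ whenever $x\in A$ and $y\in S$. This lowers the risk by
$$J_\varepsilon(\mu)=\int_S\{F(r)-F(r_\varepsilon)\}\,w_\mu\,d\sigma.$$

**Lemma 2.3.** *Let $p\ge2$. There are a bounded Borel set $S\subset\partial C$ and a hyperplane $H$ such that, as $\varepsilon\downarrow0$:*

**(a)** *$e^{b|\mu|^2}\int_S\{F(r_\varepsilon)-F(r)\}_+\,w_\mu\,d\sigma=o(\varepsilon)$, uniformly in $\mu\in C$;*

**(b)** *for each compact $Q\subset C\setminus H$, there is $c>0$ with $J_\varepsilon\ge c\varepsilon$ on $Q$ for all small $\varepsilon$.*

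*Proof.* Fix a regular point $y_0$. Call its tangent hyperplane $H_0$ horizontal. Near $y_0$, the boundary is the graph of a concave function over a small open ball in $H_0$, with Lipschitz constant at most $1/10$. Let $S$ be this graph, so that $|n(y)-n(y_0)|\le1/10$ on $S$.

**(a)** By (2.5), only points with $h<\varepsilon/2$ contribute. Those with $r\le4\varepsilon$ have measure at most $M\varepsilon^{p-1}$, and their loss increases by at most $F(5\varepsilon)$.

At the other contributing points, $h<r/8$. The vertical component $q$ of $y-\mu$ then satisfies $|q|<r/4$, and the horizontal component has length $s>0.9r$. Take two such points with the same horizontal direction from $\mu$ and $s_1<s_2$. Since $|q_2-q_1|\le(s_2-s_1)/10$,
$$r_2^2-r_1^2=(s_2^2-s_1^2)+(q_2^2-q_1^2)\ge\tfrac12(s_2-s_1)(r_1+r_2).$$
So $s$ is a 2-Lipschitz function of $r$ on these points. By horizontal polar coordinates, the image under $r$ of $\sigma$, restricted to the contributing points with $r>4\varepsilon$, has density at most $Mr^{p-2}$.

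Put $\ell=|\mu|+\sup_S|y|$. Then $r\le\ell$, and Fubini's theorem gives
$$\int_{4\varepsilon}^\ell\{F(\sqrt{r^2+\varepsilon^2})-F(r)\}\,dr\le\varepsilon^2\int_{4\varepsilon}^{\ell+1}\frac{f(t)}t\,dt\le\varepsilon F(\sqrt\varepsilon)+\varepsilon^{3/2}F(\ell+1).$$
By (2.4) and the growth condition, the quantity in (a) is at most
$$M\{\varepsilon^{p-1}F(5\varepsilon)+\varepsilon F(\sqrt\varepsilon)+\varepsilon^{3/2}\}=o(\varepsilon).$$

**(b)** Let $E$ be the set of $\mu\in C$ for which $h\in\{0,r\}$ at every regular $y\in S$. We first show that $E$ lies in a hyperplane.

Suppose that $\mu_1\in E\setminus H_0$. For this point, $h>0$, and hence $h=r$, at all regular $y$ near $y_0$. The Lipschitz function $y\mapsto|y-\mu_1|$ then has zero tangential gradient almost everywhere near $y_0$. Thus a neighbourhood of $y_0$ in $\partial C$ is part of a sphere centred at $\mu_1$.

Take any $\mu\in E$ and any $y\ne\mu$ in this neighbourhood. If $h=0$, the segment $[y,\mu]$ would lie in $\partial C$, which is impossible. So $\mu$ lies on the line through $y$ and $\mu_1$. Varying $y$ gives $\mu=\mu_1$. Hence either $E\subset H_0$ or $E$ is a single point, and we choose a hyperplane $H\supset E$.

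Now fix $\mu_2\in C\setminus H$. Some regular $y_1\in S$ has $0<h<r$ for $\mu=\mu_2$. By continuity and (2.5), for small $\varepsilon$ we have $r_\varepsilon\le r-c_1\varepsilon$, with $c_1>0$, for all regular $y$ in a neighbourhood $S_1$ of $y_1$ and all $\mu$ near $\mu_2$.

Since $h<r$, the function $r$ has a nonzero derivative at $y_1$ in some direction of the graph coordinates. Along all nearby short segments in this direction, and for all $\mu$ near $\mu_2$, its range therefore contains a fixed interval $[t_1,t_2]$ with $0<t_1<t_2$. It is 2-Lipschitz along these segments. By the one-dimensional area formula, Fubini's theorem and (2.4), the contribution of $S_1$ to $J_\varepsilon(\mu)$ is at least
$$c\int_{t_1}^{t_2}\{F(t)-F(t-c_1\varepsilon)\}\,dt=cc_1\varepsilon\{F(t_2)-F(t_1)\}+o(\varepsilon).$$
By (a), the rest of $S$ contributes at least $-o(\varepsilon)$. This proves the bound near $\mu_2$, and compactness of $Q$ completes the proof. □

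## 3. Main results

We treat $p\ge2$ first and then $p=1$. Subsection 3.3 considers many losses at once, and Subsection 3.4 considers estimators other than $\delta_{\rm mle}$.

### 3.1. Situations where the mle is inadmissible under every loss

Moving boundary estimates inwards is an idea used by Charras and van Eeden (1991). Shao and Strawderman (1996) combined such a move with an interior correction for a positive mean under squared error. In our construction, the interior correction handles means that are large or close to $H$.

**Theorem 3.1.** *Let $p\ge2$, let $C\ne\mathbb R^p$ be closed and convex with nonempty interior, and let $F\in\mathcal F$. Then $\delta_{\rm mle}$ is inadmissible. More precisely, take $A$ and $S$ from Lemmas 2.2 and 2.3, and write $y=\delta_{\rm mle}(x)$. There are $v\in v_0+\mathcal V$ and $\eta,c>0$ such that, for all small $\varepsilon>0$, the estimator*
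$$\delta(x)=\begin{cases}\delta_{v,\eta\varepsilon}(x)&\text{if }x\in C,\\ y-\varepsilon n(y)&\text{if }x\in A\text{ and }y\in S,\\ y&\text{otherwise}\end{cases}$$
*satisfies*
$$R(\mu,\delta_{\rm mle})-R(\mu,\delta)\ge c\,\varepsilon\,e^{-b|\mu|^2}\qquad\text{for all }\mu\in C.$$

*Proof.* Choose a closed ball in the interior of $C$ that misses $H$, and a smooth nonzero function $\chi\ge0$ supported in it. Let $e$ be the unit normal of $H$ pointing from the ball towards $H$. By (2.3) and the strict monotonicity of $F$, we have $g_{\chi e}>0$ on $C\cap H$.

The set $\{\mu\in C\cap H:g_{v_0}(\mu)\le2\}$ is compact by Lemma 2.1(a). Hence, for large $\lambda$, the field $v=v_0+\lambda\chi e$ has $g_v\ge2$ on $C\cap H$. Since $g_v\to\infty$ at infinity, the set $Q=\{\mu\in C:g_v(\mu)\le1\}$ is compact, and it misses $H$.

Lemma 2.3(b) gives $J_\varepsilon\ge c_1\varepsilon$ on $Q$ for some $c_1>0$. Choose $\eta>0$ with $\eta|g_v|\le c_1/2$ on $Q$. The reduction in risk is $I_{\eta\varepsilon}+J_\varepsilon$. By Lemmas 2.1(b) and 2.3(a), uniformly in $\mu$,
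$$\frac{e^{b|\mu|^2}}{\varepsilon}\{I_{\eta\varepsilon}(\mu)+J_\varepsilon(\mu)\}\ge\begin{cases}c_1/2-o(1)&\text{on }Q,\\ \eta-o(1)&\text{on }C\setminus Q.\end{cases}$$
This proves the theorem. □

### 3.2. Situations where the mle is admissible

Let $p=1$, so that $C$ is a compact interval or a half-line. By rescaling, take $\Sigma=1$. Define
$$K(t)=\int_{|t|}^\infty f(u)\phi(u)\,du,\qquad U_\pi(x)=\int_CK(x-\mu)\,\pi(d\mu). \tag{3.1}$$
We call $U_\pi$ the potential of the nonnegative measure $\pi$. For absolute error, constancy of $U_\pi$ amounts to the integral equation studied by Iwasa and Moritani (1997) and Kucerovsky et al. (2009).

**Theorem 3.2.** *Let $X\sim N(\mu,1)$, let $C$ be a nondegenerate compact interval or a closed half-line, and let $F\in\mathcal F$. Then $\delta_{\rm mle}$ is admissible if and only if $U_\pi$ is finite and constant on $C$ for some nonzero measure $\pi$ on $C$. In that case, $\delta_{\rm mle}$ is the unique generalized Bayes estimator for $\pi$. Otherwise it is dominated by a nonrandomized estimator.*

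*Proof.* **Necessity.** Suppose that no nonrandomized estimator dominates $\delta_{\rm mle}$. Let $\bar C$ be $C$, with a point at infinity added if $C$ is unbounded. By Lemma 2.1(a), the functions $g=\min(g_{v_0},1)$ and $g_{v_1}$, $v_1\in\mathcal V$, extend continuously to $\bar C$, with values 1 and 0 at infinity. No function $g+g_{v_1}$ is strictly positive on $\bar C$, for then Lemma 2.1(b) would give an improvement.

Separate this affine space from the open cone of strictly positive continuous functions. We obtain a probability measure $\nu$ on $\bar C$ with
$$\int g\,d\nu\le0,\qquad\int g_{v_1}\,d\nu=0\quad(v_1\in\mathcal V).$$
The first relation forces $\nu(C)>0$. Put $\pi(d\mu)=e^{b\mu^2}\nu(d\mu)$ on $C$. Since $K(t)\le Me^{-3bt^2}$, its potential is finite and continuous. Integration by parts turns the second relation into $\int v_1'U_\pi\,dx=0$ for all $v_1\in\mathcal V$. So $U_\pi$ is constant on $C$.

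**Sufficiency.** If $U_\pi=c_0$ on $C$, every unit interval has $\pi$-mass at most $c_0/K(1)$. Together with (2.1), this justifies the interchanges of integrals below. The unnormalized posterior loss
$$\rho(d,x)=\int W(d-\mu)\phi(x-\mu)\,\pi(d\mu)$$
is finite and continuous. It is locally absolutely continuous in $d$, with derivative
$$D(d,x)=\int W'(d-\mu)\phi(x-\mu)\,\pi(d\mu).$$
For almost every $d\in C$ we have $D(d,d)=-U_\pi'(d)=0$, and therefore
$$D(d,x)=e^{-(d-x)^2/2}\int W'(d-\mu)\phi(d-\mu)\{e^{(d-x)(d-\mu)}-1\}\,\pi(d\mu). \tag{3.2}$$
The integrand has the sign of $d-x$ wherever it is nonzero. Since $F$ is strictly increasing, $D(\cdot,x)$ does not vanish almost everywhere on any subinterval of $C$. Thus, within $C$, $\rho(\cdot,x)$ strictly decreases to the left of $x$ and strictly increases to the right. Its unique minimizer is $\delta_{\rm mle}(x)$. For compact $C$, the prior and the Bayes risk are finite, and admissibility follows.

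For a half-line, which we now take to be $[0,\infty)$, we use Blyth's (1951) method. The priors $e^{-a\mu}\pi(d\mu)$, $0<a\le1$, are finite, and $\delta_{\rm mle}(x)=x_+$ has bounded risk. Since
$$\phi(x-\mu)e^{-a\mu}=\phi(x-a-\mu)e^{-ax+a^2/2},$$
the Bayes estimator is $(x-a)_+$. The excess Bayes risk of $\delta$ is
$$\Delta_a(\delta)=\int e^{-ax+a^2/2}\{\rho(\delta(x),x-a)-\rho((x-a)_+,x-a)\}\,dx,$$
with an additional average if $\delta$ is randomized.

For $(x-a)_+<u<x$, (3.2) gives $D(u,x-a)\le a\bar D(u)$ almost everywhere, where
$$\bar D(u)=\int f(|u-\mu|)\phi(u-\mu)e^{|u-\mu|}\,\pi(d\mu).$$
The integrals of $\bar D$ over unit intervals are uniformly bounded. Hence
$$\Delta_a(\delta_{\rm mle})\le2a^2\int_0^\infty e^{-au}\bar D(u)\,du=O(a).$$
If $\delta$ is at least as good as $\delta_{\rm mle}$, then $\Delta_a(\delta)\to0$ as $a\downarrow0$. Fatou's lemma gives $\int\{\rho(\delta(x),x)-\rho(x_+,x)\}\,dx=0$, so $\delta=\delta_{\rm mle}$ almost surely. □

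**Corollary 3.1.** *In the setting of Theorem 3.2:*

**(a)** *If $f\phi$ is nonincreasing on $(0,\infty)$, and in particular if $F$ is concave, then $\delta_{\rm mle}$ is admissible on every interval and half-line.*

**(b)** *If $f$ is continuous and $f(0)=0<f(t)$ for $t>0$, then $\delta_{\rm mle}$ is inadmissible on every interval and half-line.*

**(c)** *If $f$ is logconcave on $(0,\infty)$, then $\delta_{\rm mle}$ is admissible on $[-m,m]$ for all $m>0$ if and only if $F$ is concave.*

*Proof.* **(a)** We use the standard energy argument for convex kernels (compare Gatheral, Schied and Slynko, 2012). For $C=[0,T]$, let $\pi$ minimize $\iint K(x-y)\,\pi(dx)\pi(dy)$ over probability measures on $C$, with minimum $c_0>0$. Perturbing $\pi$ towards a point mass gives $U_\pi\ge c_0$ on $C$. As $\int U_\pi\,d\pi=c_0$, equality holds on the support.

Since $K$ strictly decreases on $[0,\infty)$, the potential is below $c_0$ outside the convex hull of the support. So $0$ and $T$ belong to the support. Since $K$ is convex on $[0,\infty)$, the potential is convex on each gap in the support, and hence at most $c_0$ there. Thus $U_\pi=c_0$ on $C$.

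For the half-line, rescale these measures to have potential 1 on $[0,T]$. They give each unit interval mass at most $1/K(1)$. As $T\to\infty$, a subsequence converges vaguely. By the rapid decay of $K$, the limit has potential 1 on $[0,\infty)$.

**(b)** Let the left endpoint of $C$ be 0, put $k=f\phi$, and suppose that $U_\pi$ is constant. For almost every $u\in C$,
$$\int_{\mu>u}k(\mu-u)\,\pi(d\mu)=\int_{\mu<u}k(u-\mu)\,\pi(d\mu).$$
The right side tends to 0 as $u\downarrow0$. By Fatou's lemma, $\pi$ is concentrated at 0. Its potential is then constant only if $\pi=0$.

**(c)** In view of (a), suppose that $F$ is not concave. Then $\log f$ has positive initial slope, so $f\phi$ strictly increases on $(0,2m)$ for small $m$. Thus $K$ is strictly concave on $[-2m,2m]$, and every finite nonzero potential is strictly concave on $[-m,m]$. □

### 3.3. Simultaneous dominance results

The estimator in Theorem 3.1 depends on $F$. For bounded $C$, this dependence can be removed within the convex losses, but not altogether. Part (b) below is an instance of universal admissibility in the sense of Hwang (1985).

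**Theorem 3.3.** *Let $p\ge2$, and let $C$ be compact and convex with nonempty interior.*

**(a)** *With $y=\delta_{\rm mle}(x)$, put $\delta(x)=(1-\varepsilon^{3/2})(y-\varepsilon n(y))$ for $x\in A$, and $\delta(x)=y$ otherwise. There is $\varepsilon_0>0$, not depending on $F$, such that $R(\mu,\delta)<R(\mu,\delta_{\rm mle})$ for all $0<\varepsilon<\varepsilon_0$, all $\mu\in C$ and all convex $F\in\mathcal F$.*

**(b)** *No estimator, randomized or not, dominates $\delta_{\rm mle}$ under every $F\in\mathcal F$.*

*Proof.* **(a)** A convex $F\in\mathcal F$ is a nonnegative mixture of the functions $(t-a)_+$, $a\ge0$, with positive weight on $a<r_0/2$. It suffices to compare risks under these functions, with strict inequality for $a<r_0/2$. For $x\in A$, the new error $\tilde r=|\delta(x)-\mu|$ satisfies
$$\tilde r\le(1-\varepsilon^{3/2})r_\varepsilon+\varepsilon^{3/2}|\mu|. \tag{3.3}$$

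First let $a\ge|\mu|+r_0/2$. If $\tilde r>a$, then $r_\varepsilon>a$. For small $\varepsilon$, it follows that $r\ge r_0/4$ and
$$\tilde r\le r+2\varepsilon^2/r_0-\varepsilon^{3/2}r_0/2\le r.$$
So the loss $(t-a)_+$ does not increase for any observation.

Now let $a<|\mu|+r_0/2$. Since surface area is monotone under inclusion of convex bodies, $\sigma\{r\le\sqrt\varepsilon\}\le M\sqrt\varepsilon$. On this set $\tilde r-r\le M\varepsilon$, and elsewhere $\tilde r-r\le M\varepsilon^{3/2}$ by (2.5) and (3.3). The total increase in expected loss is therefore at most $M\varepsilon^{3/2}$.

The ball $B(0,r_0)$ contains an open ball $B'$ of radius $r_0/8$ at distance at least $|\mu|+3r_0/4$ from $\mu$. Let $S'$ consist of the $y\in\partial C$ for which $[\mu,y]$ meets $B'$. These segments cover $B'$, so the formula for the volume of a cone gives
$$\frac1p\int_{S'}h\,d\sigma\ge{\rm vol}(B').$$
On $S'$ we have $r\ge a+r_0/4$, and the loss decreases by at least $\varepsilon h/r-M\varepsilon^{3/2}$. By (2.4), the net gain is at least $c\varepsilon-M\varepsilon^{3/2}$, uniformly in $a$ and $\mu$. This is positive for small $\varepsilon$.

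**(b)** Suppose that $\delta$ does dominate under every $F$. By projection, we may assume it is $C$-valued. The indicator of $(t,\infty)$, $t>0$, is a bounded pointwise limit of members of $\mathcal F$. Hence
$$P_\mu\{\delta\in B(\mu,t)\}\ge P_\mu\{\delta_{\rm mle}\in B(\mu,t)\}\qquad(\mu\in C,\ t>0). \tag{3.4}$$
Let $\psi(x)=\sup_{\mu\in C}|\nabla\phi(x-\mu)|$, which is integrable. Averaging over any randomization, define finite measures
$$\nu_\delta(B)=\int1\{\delta(x)\in B\}\,\phi(x-\delta(x))\,dx,$$
$$\kappa(B)=\int\big[1\{\delta(x)\in B\}+1\{\delta_{\rm mle}(x)\in B\}\big]\psi(x)\,dx.$$
By (3.4) and the mean value theorem, $\nu_{\delta_{\rm mle}}(B)\le\nu_\delta(B)+t\kappa(B)$ for every closed ball $B$ centred in $C$ with radius at most $t$. By the Vitali–Besicovitch theorem (Mattila, 1995, Theorem 2.8), countably many disjoint such balls cover $\nu_{\delta_{\rm mle}}$-almost all of $C$. Summing and letting $t\downarrow0$ gives
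$$\int\phi(x-\delta_{\rm mle}(x))\,dx\le\int\phi(x-\delta(x))\,dx.$$
The likelihood has a unique maximizer in $C$, so $\delta=\delta_{\rm mle}$ almost surely. This contradicts domination. □

### 3.4. Properties of arbitrary admissible estimators

In this subsection, the parameter space is any nonempty closed set $\Theta\subset\mathbb R^p$, possibly $\mathbb R^p$ itself. We first extend the necessary condition of Sacks, Brown, and Berger and Srinivasan to losses that may be bounded or nonconvex. The difficulty is to prevent prior mass from escaping to infinity.

**Theorem 3.4.** *Let $F\in\mathcal F$ have at most polynomial growth, and let $\delta$ be nonrandomized and admissible on $\Theta$, with finite risk. There is a probability measure $\nu$ on $\Theta$, with all exponential moments finite, such that for almost every $x$, $\delta(x)$ minimizes*
$$d\longmapsto\int F(|d-\mu|)\,e^{\mu'\Sigma^{-1}x}\,\nu(d\mu). \tag{3.5}$$

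*Proof.* **Step 1: approximating priors.** This step is the necessary condition of Stein (1955). Let $\Gamma$ be the set of real functions on $\Theta$ lying above the risk of some randomized estimator. It is convex and closed under pointwise convergence. Indeed, adjoin an action $\infty$ with loss $\sup F$, which can always be replaced by 0 without increasing the loss. The randomized estimators then form a compact space on which the risks are lower semicontinuous (Brown, 1986, Appendix to Chapter 4).

Fix $\mu_0\in\Theta$. By admissibility, $R(\cdot,\delta)-2^{-j}1_{\{\mu_0\}}\notin\Gamma$. Strict separation in $\mathbb R^\Theta$ yields a finitely supported measure $\pi_j$. It is nonnegative because $\Gamma$ is closed upwards, and it charges $\mu_0$ because $R(\cdot,\delta)\in\Gamma$. Normalize it by $\pi_j\{\mu_0\}=1$, and put
$$\rho_j(d,x)=\int W(d-\mu)\phi(x-\mu)\,\pi_j(d\mu),\qquad \Delta_j(x)=\rho_j(\delta(x),x)-\min_d\rho_j(d,x).$$
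The separation inequality gives $\int\Delta_j\,dx\le2^{-j}$. In particular, $\Delta_j\to0$ almost everywhere.

Let $m_j(x)=\int\phi(x-\mu)\,\pi_j(d\mu)$, let $\nu_j$ be the posterior at $x=0$, and put $\Lambda_j(\theta)=\log\int e^{\theta\cdot\mu}\nu_j(d\mu)$. The posterior mean at $x=\Sigma\theta$ is $\nabla\Lambda_j(\theta)$.

**Step 2: every unit cube contains points $\theta_j$ with $\sup_j|\nabla\Lambda_j(\theta_j)|<\infty$.** Constants in this step may depend on the cube but not on $j$. Let $\Psi(u)=\int_0^u(1+|s|)^{-3/2}ds$. On each line parallel to the coordinate vector $e_i$, the function $\Psi\circ\partial_i\Lambda_j$ is nondecreasing, with total increase at most 4.

Apply the Hardy–Littlewood maximal inequality on these lines and Markov's inequality to $\Delta_j$. For a sufficiently large $\lambda$ independent of $j$, the cube contains a point $\theta=\theta_j$ such that, with $x=\Sigma\theta$,
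$$\Delta_j(x)\le\lambda,\qquad|\delta(x)|\le\lambda,$$
$$\big|\Psi(\partial_i\Lambda_j(\theta+se_i))-\Psi(\partial_i\Lambda_j(\theta))\big|\le\lambda|s|\qquad\text{for all }i,s.$$

Write $\bar\mu=\nabla\Lambda_j(\theta)$ and $T=|\bar\mu|$, and suppose that $T$ is large. Since $\Psi'\ge(3T)^{-3/2}$ on $[-2T,2T]$, there is $s_0=cT^{-1/2}$ such that
$$|\partial_i\Lambda_j(\theta+se_i)-\bar\mu_i|\le\frac{T}{20\sqrt p}\qquad(|s|\le s_0).$$
Integrating in $s$ shows that, under the posterior at $x$, $\log\mathbb Ee^{\pm s_0(\mu_i-\bar\mu_i)}\le s_0T/(20\sqrt p)$. Markov's inequality then gives
$$P(|\mu-\bar\mu|>t\mid x)\le2p\,e^{-ct/\sqrt T}\qquad(t\ge T/10). \tag{3.6}$$

The ball $B=B(\bar\mu,T/10)$ thus has posterior probability at least $1/2$. By covering it with unit balls, we find $d\in B$ such that $B\cap B(d,1)$ has probability at least $cT^{-p}$. Compare the estimates $d$ and $\delta(x)$.

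- For $\mu\in B$, we have $|d-\mu|\le T/5$ and $|\delta(x)-\mu|\ge T/2\ge2$. So $d$ is better throughout $B$, and better by at least $F(2)-F(1)$ on $B\cap B(d,1)$.
- For $\mu\notin B$, the loss of $d$ is at most $F(2|\mu-\bar\mu|)$. By (3.6) and polynomial growth, this region contributes at most $Me^{-c\sqrt T}$.

It follows that $\Delta_j(x)\ge cT^{-p}m_j(x)$. Also $\mu_0\notin B$, so (3.6) gives $\phi(x-\mu_0)/m_j(x)\le Me^{-c\sqrt T}$. Therefore $\lambda\ge cT^{-p}e^{c\sqrt T}$, which bounds $T$.

**Step 3: passage to the limit.** Fix $\ell>0$ and apply Step 2 to the $2^p$ cubes $\prod_i\pm[\ell+1,\ell+2]$. For $\theta\in[-\ell,\ell]^p$, take $\theta_j$ from the cube whose signs agree with those of $\nabla\Lambda_j(\theta)$. By convexity,
$$|\nabla\Lambda_j(\theta)|\le\nabla\Lambda_j(\theta)\cdot(\theta_j-\theta)\le\nabla\Lambda_j(\theta_j)\cdot(\theta_j-\theta)\le M.$$
Since $\Lambda_j(0)=0$, each exponential moment of $\nu_j$ is bounded in $j$. A subsequence converges weakly to a probability measure $\nu$ on $\Theta$, and integrals of continuous functions of at most exponential growth converge along it. Finally,
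$$\rho_j(d,x)=m_j(0)\frac{\phi(x)}{\phi(0)}\int W(d-\mu)e^{\mu'\Sigma^{-1}x}\,\nu_j(d\mu),\qquad m_j(0)\ge\phi(\mu_0).$$
Hence $\delta(x)$ minimizes (3.5) whenever $\Delta_j(x)\to0$. □

We call $F\in\mathcal F$ *smooth* if $f$ is continuous and positive on $(0,\infty)$, grows at most polynomially at infinity, and is bounded or nonincreasing near 0. All $L^s$ losses with $s>0$ and all reflected normal losses are smooth in this sense. Let $\mathcal H^1$ denote one-dimensional Hausdorff measure.

**Theorem 3.5.** *Let $F$ be smooth, and let $\delta$ be nonrandomized and admissible on $\Theta$, with finite risk. Suppose that no hyperplane contains $\delta(X)$ almost surely. There are a Lebesgue null set $Z$ and a set $N$ with $\mathcal H^1(N)=0$ such that, on $\{x\notin Z:\delta(x)\notin N\}$, the estimator $\delta$ is one-to-one and takes values in the interior of the convex hull of $\Theta$.*

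*Proof.* Take $\nu$ and the exceptional null set $Z$ from Theorem 3.4. No hyperplane carries $\nu$, since projection would then place every minimizer of (3.5) in that hyperplane. Put
$$N=\Big\{d:\limsup_{t\downarrow0}\nu(B(d,t))/t=\infty\Big\}.$$
For any finite measure $\nu$, this set is $\mathcal H^1$-null (Mattila, 1995, Theorem 6.9).

At $d\notin N$ we have $\nu(B(d,t))\le Mt$ for all $t$, and (3.5) can be differentiated under the integral sign. To see this, change $d$ by a small vector $u$. Points with $|\mu-d|\le2|u|$ contribute $O(|u|F(3|u|))=o(|u|)$ to the difference. Elsewhere the difference quotient of $W$ is bounded by the supremum of $f$ on $[|\mu-d|/2,\,2|\mu-d|]$. This bound is integrable, because $f$ has a nonincreasing integrable majorant near 0 and $\nu$ has all exponential moments.

Thus, if $x\notin Z$ and $d=\delta(x)\notin N$,
$$\int f(|d-\mu|)\frac{d-\mu}{|d-\mu|}\,e^{\mu'\Sigma^{-1}x}\,\nu(d\mu)=0. \tag{3.7}$$
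If $d$ were not interior to the convex hull of $\Theta$, some unit vector $n$ would satisfy $n\cdot(d-\mu)\ge0$ on $\Theta$. Then (3.7) would force $\nu$ onto a hyperplane, a contradiction.

Suppose next that $\delta(x')=d$ for another $x'\notin Z$, and put $u=\Sigma^{-1}(x'-x)\neq0$. Combining (3.7) at $x$ and $x'$ gives
$$\int f(|d-\mu|)\frac{u\cdot(\mu-d)}{|d-\mu|}\{e^{u\cdot(\mu-d)}-1\}\,e^{\mu'\Sigma^{-1}x}\,\nu(d\mu)=0.$$
The integrand is positive unless $u\cdot(\mu-d)=0$. This gives the same contradiction. □

## 4. Examples

**Example 4.1** ($L^s$ loss, $s>0$). By Theorem 3.1 and Corollary 3.1, on a closed convex set $C\ne\mathbb R^p$ with nonempty interior, $\delta_{\rm mle}$ is admissible exactly when $p=1$ and $s\le1$. For $p\ge2$ and bounded $C$, Theorem 3.3 gives one improvement for all $s\ge1$.

**Example 4.2** (An admissible case with $F'(0)=0$). Let $p=1$, $\Sigma=1$ and $C=[-m,m]$, and take $f(t)=t(2m-t)e^{t^2/2}$ on $[0,2m]$. Then $f\phi$ is symmetric about $m$, so the uniform prior on $\{-m,m\}$ has constant potential. By Theorem 3.2, $\delta_{\rm mle}$ is the boundary uniform Bayes estimator and is admissible. The positivity of $f$ in Corollary 3.1(b) thus cannot be dropped, even at the single point $2m$. Theorem 3.1 needs no such condition.

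**Example 4.3** (A loss outside (1.1)). Let $\Sigma=I$ and $C=[-m,m]^p$, with loss $\sum_i|d_i-\mu_i|$. Then $\delta_{\rm mle}$ is the unique Bayes estimator for the product of the priors from Corollary 3.1(a), and it is admissible for every $p$. So Theorem 3.1 does not extend to arbitrary norms.

**Example 4.4** (The lasso). Let $p\ge2$ and $\Theta=\mathbb R^p$. For fixed $\lambda>0$, let $\delta(x)$ minimize
$$\tfrac12(x-d)'\Sigma^{-1}(x-d)+\lambda\sum_i|d_i|.$$
This estimator is a translation on an open set, and $|\delta(x)-x|$ is bounded. On the open set of points
$$x=te_1+\lambda\Sigma(1,s_2,\dots,s_p)',\qquad t>0,\ |s_i|<1,$$
it equals $te_1$. If $\mathcal H^1(N)=0$, then $te_1\notin N$ for almost every $t$. By Fubini's theorem, the injectivity in Theorem 3.5 fails for every null set $Z$. Hence the lasso is inadmissible under every smooth loss, including the bounded and concave ones.

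## 5. Concluding remarks

For the losses (1.1) and convex restrictions with nonempty interior, the shape of the loss affects the admissibility of $\delta_{\rm mle}$ only in dimension one. There, the absolute error result of Iwasa and Moritani extends to all concave losses and to half-lines. In higher dimensions, no loss in $\mathcal F$ makes $\delta_{\rm mle}$ admissible.

Our improvements are small perturbations. We have not evaluated their constants numerically, and we do not claim that they are admissible. Finding Bayes improvements for general $C$ and $F$ is a natural next problem.

## 6. Appendix: Implications for predictive density estimation

Suppose that the density of $Y\sim N_p(\mu,\sigma_Y^2I)$, independent of $X$, is estimated by a plug-in density $N_p(d,\sigma_Y^2I)$. The integrated $L^1$ loss is
$$4\Phi\Big(\frac{|d-\mu|}{2\sigma_Y}\Big)-2,$$
where $\Phi$ is the standard normal distribution function. This is a concave member of $\mathcal F$. The integrated $L^2$ loss and the $\alpha$-divergence losses with $|\alpha|<1$ are positive multiples of reflected normal losses (see Marchand, Perron and Yadegari, 2017, Section 6). Theorems 3.1 and 3.2 and Corollary 3.1 therefore give the following.

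**Corollary 6.1.** *Let $C\ne\mathbb R^p$ be closed and convex with nonempty interior. Under integrated $L^1$ loss, the density $N_p(\delta_{\rm mle}(X),\sigma_Y^2I)$ is admissible among plug-in densities if and only if $p=1$. Under integrated $L^2$ loss and $\alpha$-divergence loss with $|\alpha|<1$, it is dominated by another plug-in density for every $p$.*
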